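# A short proof of Peköz's theorem on memoryless bandit policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peköz showed that two closely related memoryless bandit policies can behave in opposite ways: either may be optimal for all sets of arms while the other is the worst possible for some. We give a short self-contained proof under the original hypotheses. Each policy spends nearly all its time on arms that nearly maximize a certain mean, arithmetic for one policy and geometric for the other. The only delicate estimate is obtained by expanding a square.

*Keywords:* Multiarmed bandit; memoryless policy; long-run average reward; complete convergence

2020 Mathematics Subject Classification: Primary 62L05; Secondary 60F15

## 1. Introduction

This paper concerns a player facing a finite or infinite set $S$ of arms. Successive pulls of arm $i$ pay independent copies of a nonnegative random variable $X_i$ whose law is unknown. The player wants a large long-run average reward, but loses all past observations at every change of arm.

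For Bernoulli rewards, optimal policies of this kind were found by Herschkorn, Peköz and Ross [4], and finite horizons were studied in [2]. Peköz [9] treated general rewards using one stationary and one nonstationary policy. He showed that, depending on a function used in their definition, either can be optimal while the other fails as badly as possible.

The only earlier proof we know of is the original one. It groups the selected arms into cycles of random size and, for the nonstationary policy, bounds the probability that inferior arms take up a fixed share of a cycle. The summability of these bounds is attributed there to the strong law of large numbers. That step actually needs complete convergence in the sense of Hsu and Robbins [7], a stronger property which depends on finite variance (see [3] and Remark 3.1 below). A short proof of the Hsu–Robbins theorem, using a stopping time and Kolmogorov's maximal inequality, appears in [6]. A version for mixtures of i.i.d. sequences is [1, Proposition 2.8].

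Here we dispense with the cycles and their tail estimates. We find the exponential growth rate of the time spent on each selected arm, and then observe that the most recent superior arm alone outlasts all the inferior arms together. The growth rate is a statement of Hsu–Robbins type, which we prove in a few lines from the nonnegativity of the rewards, with no truncation, stopping time or maximal inequality. All four assertions of the theorem then follow from one criterion. We quote only the i.i.d. strong law (also in its renewal-reward form), the Borel–Cantelli lemmas, the convergence of $L^2$-bounded martingales and Kronecker's lemma.

Several ingredients are borrowed. The expectation estimate for the stationary policy, the passage to logarithms of rewards, and the first arm of our example come from [9]. The union bound in Lemma 3.1 is the usual one, as in [6], and the variance computation there is the standard one for a degenerate $U$-statistic [5].

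Section 2 states the results and Section 3 proves them.

## 2. Main results

Write $\mu_i=\mathrm E[X_i]$. As in [9], the means and variances are uniformly bounded, so we can fix $C$ with $\mu_i\le C$ and $\mathrm E[X_i^2]\le C$ for all $i$. Arms are drawn independently from a distribution $\pi$ on $S$, and $I$ denotes one such draw. Let $\mu^*$ and $\mu_*$ be the essential supremum and essential infimum of $\mu_I$. Both policies depend on a function $f$ and a positive integer $t$.

**Policy A.** Draw an arm and make $t$ trial pulls, obtaining rewards $R_1,\dots,R_t$. Stay with this arm for $\lfloor T\rfloor$ more pulls, where $T=f(R_1)\cdots f(R_t)$. Repeat with a fresh draw.

**Policy B.** Proceed in the same way, but add 1 to $t$ at each fresh draw.

Let $r_t^{\mathrm A}$ and $r^{\mathrm B}$ be the almost sure limits of the average reward per pull. Their existence is part of each assertion below.

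**Theorem 2.1** (Peköz [9]).

(a) *Let $f(x)=1+x$. Then $\lim_{t\to\infty}r_t^{\mathrm A}=\mu^*$ for every set of arms, whereas $r^{\mathrm B}=\mu_*<\mu^*$ for some set of arms.*

(b) *Let $f(x)=\mathrm e^x$. Then $r^{\mathrm B}=\mu^*$ for every set of arms, whereas $\lim_{t\to\infty}r_t^{\mathrm A}=\mu_*<\mu^*$ for some set of arms.*

A single pair of arms will serve as the example in both parts. The method also gives the companion result for stochastically ordered rewards.

**Theorem 2.2** (Peköz [9]). *Let $f(x)=1+x$ or $f(x)=\mathrm e^x$, with $\mathrm E[f(X_i)]<\infty$ for each $i$. If $X_i\le_{\mathrm{st}}X_j$ whenever $\mu_i\le\mu_j$, then $\lim_{t\to\infty}r_t^{\mathrm A}=r^{\mathrm B}=\mu^*$.*

**Remark 2.1.** The two policies differ in the way that a gambler's expected wealth differs from the wealth typically attained (see [8]). Policy A uses one value of $t$ infinitely often, so it responds to the expected value of $T$, which is governed by the arithmetic mean of $f(X_i)$. Policy B uses each value of $t$ once, so it responds to the typical value of $T$, which is governed by the geometric mean.

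## 3. The proofs

Throughout, $f(x)$ is $1+x$ or $\mathrm e^x$, so that $0\le\ln f(x)\le x$ for $x\ge0$. Statements about random quantities hold almost surely.

### 3.1. Proof of Theorem 2.1

We first replace rewards by their means. Let $J_m$ be the arm used and $Y_m$ the reward received at the $m$th pull. The variables $Y_m-\mu_{J_m}$ are martingale differences with variances at most $C$. Hence $\sum_m(Y_m-\mu_{J_m})/m$ converges, and Kronecker's lemma gives

$$\frac1N\sum_{m=1}^N(Y_m-\mu_{J_m})\to0.$$

In computing long-run averages we may therefore credit each pull with its mean, which lies in $[0,\mu^*]$. This settles the case $\mu^*=0$, so assume that $\mu^*>0$.

For $D\subseteq S$, let $\varphi(D)$ be the upper limit, as $N\to\infty$, of the fraction of the first $N$ pulls made on arms in $D$. For $0\le c<\mu^*$, put $D_c=\{i:\mu_i\le c\}$. All limit points of the average reward lie in

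$$[\,c(1-\varphi(D_c)),\ \mu^*\,].\tag{3.1}$$

Since $c$ can be taken arbitrarily close to $\mu^*$, the optimality assertions reduce to showing that each $\varphi(D_c)$ is zero under Policy B, or tends to zero as $t\to\infty$ under Policy A.

For the other two assertions take two equally likely arms. Let $X_1$ be 0 or 8 with equal probabilities, and let $X_2$ be 2 or 12 with probabilities $\frac9{10}$ and $\frac1{10}$. Then $\mu_1=4$ and $\mu_2=3=\mu_*$, so all limit points lie in $[3,\,3+\varphi(\{1\})]$. Here we need the same conclusion for $\varphi(\{1\})$.

Define the *score* of arm $i$ by

$$s_i=\ln\mathrm E[f(X_i)]\quad\text{under Policy A},\qquad s_i=\mathrm E[\ln f(X_i)]\quad\text{under Policy B}.$$

Call $D$ *outscored* if there are numbers $b<g$ such that

$$s_i\le b\ \text{ for all }i\in D\qquad\text{and}\qquad p:=\mathrm P(s_I\ge g)>0.$$

In all four assertions the relevant set is outscored. In the first parts of (a) and (b) the scores are $\ln(1+\mu_i)$ and $\mu_i$ respectively, so $D_c$ is outscored. In the second parts $\{1\}$ is outscored, because

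$$\mathrm E[\ln(1+X_1)]=\ln3<\mathrm E[\ln(1+X_2)],\qquad \mathrm E[\mathrm e^{X_1}]<\mathrm e^8<\tfrac1{10}\mathrm e^{12}<\mathrm E[\mathrm e^{X_2}].$$

So fix an outscored set $D$. We may assume that $b\ge0$, since otherwise $D$ is empty. Call the pulls following one draw a *stage*. Let $I_n$, $T_n$ and $L_n$ be the arm, the product and the number of pulls in stage $n$. If that stage has $t$ trial pulls, then $L_n=t+\lfloor T_n\rfloor$ and $T_n\ge1$, so

$$T_n\le L_n\le(t+1)T_n.\tag{3.2}$$

At any time during stage $n$, the fraction of pulls so far made on $D$ is at most

$$Q_n=\frac{\sum_{k\le n}L_k\mathbf 1\{I_k\in D\}}{\sum_{k<n}L_k}.$$

Thus $\varphi(D)\le\limsup_n Q_n$.

Under Policy A the stages are i.i.d. and $\mathrm E[T_1\mid I_1]=\exp(ts_{I_1})$. The strong law and (3.2) give

$$\varphi(D)\le\frac{\mathrm E[L_1\mathbf 1\{I_1\in D\}]}{\mathrm E[L_1]}\le\frac{(t+1)\mathrm e^{bt}}{p\,\mathrm e^{gt}}\to0\quad\text{as }t\to\infty,\tag{3.3}$$

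where the first ratio is zero if $\mathrm E[L_1]=\infty$. If $\mathrm E[L_1]<\infty$, then $r_t^{\mathrm A}$ exists by the renewal-reward theorem. This applies in the first part of (a) and the second part of (b), where the scores are bounded, so these two assertions are proved.

Under Policy B, start the numbering of stages at the initial value of $t$, so that stage $n$ has $n$ trial rewards $R_{n1},\dots,R_{nn}$.

**Lemma 3.1.** *Under Policy B, $\ln L_n=ns_{I_n}+o(n)$.*

*Proof.* Put $W_{nj}=\ln f(R_{nj})-s_{I_n}$ and

$$d_n=\frac1n\sum_{j=1}^nW_{nj},\qquad M_n=\frac1n\max_{j\le n}|W_{nj}|,\qquad U_n=\frac2{n^2}\sum_{j<k\le n}W_{nj}W_{nk}.$$

Since $\ln T_n=ns_{I_n}+nd_n$, by (3.2) it suffices to show that $d_n\to0$. We have $W_{nj}\ge-s_{I_n}\ge-C$, and so $|W_{nj}|\le W_{nj}+2C$. Expanding the square gives

$$d_n^2=U_n+\frac1{n^2}\sum_{j=1}^nW_{nj}^2\le U_n+M_n(d_n+2C).$$

As $2M_nd_n\le M_n^2+d_n^2$, it follows that

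$$d_n^2\le2U_n+M_n^2+4CM_n.\tag{3.4}$$

Given $I_n$, the $W_{nj}$ are i.i.d. with mean zero and variance at most $C$, so the products in $U_n$ are orthogonal and $\mathrm E[U_n^2]\le2C^2/n^2$. Hence $\sum_nU_n^2<\infty$, and $U_n\to0$. Unconditionally, all the $W_{nj}$ are distributed as one variable $W$ with $\mathrm E[W^2]\le C$. For every $\varepsilon>0$, the inequality $\sum_{1\le n<x}n\le x^2$ gives

$$\sum_n\mathrm P(M_n>\varepsilon)\le\sum_nn\,\mathrm P(|W|>\varepsilon n)\le\frac{C}{\varepsilon^2}.$$

So $M_n\to0$ by the Borel–Cantelli lemma, and (3.4) shows that $d_n\to0$. ∎

By the lemma, $\max_{k\le n}|\ln L_k-ks_{I_k}|=o(n)$, so the numerator of $Q_n$ is at most $n\mathrm e^{bn+o(n)}$. By the strong law, the stages with score at least $g$ have density $p>0$, so the last of them before stage $n$ has index $n-o(n)$. That stage alone contributes at least $\mathrm e^{gn-o(n)}$ to the denominator. Therefore

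$$Q_n\le\mathrm e^{-(g-b)n+o(n)}\to0,$$

and $\varphi(D)=0$. This proves the first part of (b) and the second part of (a). ∎

**Remark 3.1.** Finite means alone would not suffice for Policy B. Take $f(x)=\mathrm e^x$ and two equally likely arms, where $X_1$ has mean 1 and infinite variance and $X_2\equiv2$. Since $\sum_nn\,\mathrm P(X_1>3n)=\infty$, the probabilities of the independent events $\{I_n=1,\ \max_jR_{nj}>3n\}$ have infinite sum, so infinitely many of them occur. Each such stage spends more than $\mathrm e^{3n}$ pulls on arm 1, while arm 2 has had only $O(\mathrm e^{2n})$ pulls in all. At the ends of these stages the average reward tends to 1, although $\mu^*=2$.

### 3.2. Proof of Theorem 2.2

Two cases are not covered by Theorem 2.1. For Policy A with $f(x)=\mathrm e^x$ put $h(x)=\mathrm e^x$, and for Policy B with $f(x)=1+x$ put $h(x)=\ln(1+x)$. In both cases $h'(x)\ge1/(1+x)$, and the score is a strictly increasing function of the finite number $\mathrm E[h(X_i)]$.

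Fix $0\le c<c'<\mu^*$, and take any arms $i,j$ with $\mu_i\le c$ and $\mu_j\ge c'$. Couple their rewards so that $\Delta=X_j-X_i\ge0$. Then $\Delta\le X_j$ and $h(X_j)-h(X_i)\ge\Delta/(1+X_j)$. By the Cauchy–Schwarz inequality,

$$(c'-c)^2\le(\mathrm E[\Delta])^2\le\mathrm E[\Delta(1+X_j)]\ \mathrm E\Bigl[\frac{\Delta}{1+X_j}\Bigr]\le2C\bigl(\mathrm E[h(X_j)]-\mathrm E[h(X_i)]\bigr).$$

This gap is uniform in $i$ and $j$, and $\mathrm P(\mu_I\ge c')>0$, so $D_c$ is outscored. The estimates of Section 3.1 now give the asserted limits, provided that $r_t^{\mathrm A}$ also exists when $\mathrm E[L_1]=\infty$. In that case (3.3) gives $\varphi(D_c)=0$ for each $c$, so $r_t^{\mathrm A}=\mu^*$ by (3.1). ∎
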